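# Adaptive Learning without Decay: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, complete proof of the main convergence result of Heller and Sarin (2000), their Proposition 3. A myopic agent faces a finite decision problem with i.i.d. states and distinct expected payoffs, the largest of which is nonzero. His experience does not decay, and unplayed actions gain experience at a positive rate. Depending on the parameters, either his frequencies of play converge almost surely to a unique limit that equalizes the scores of the actions in use, or he almost surely ends up repeating one action. The only probabilistic tool in the proof is the strong law of large numbers for martingales.

## 1 Introduction

An agent who sees what his unplayed actions would have paid need not treat this information as he treats his own payoffs. In the model of Heller and Sarin (2000), he multiplies a foregone payoff by $\delta$ and counts it as $\gamma$ units of experience. The score of an action then depends on how often it has been played. Their Proposition 3 describes the long-run consequences when choice is myopic, $\gamma>0$, and experience does not decay. If playing the best action tends to lower its score, frequencies converge and the scores of the actions in use become equal. If playing it tends to raise its score, the agent settles on one action, which need not be the best.

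We prove each half from one observation. For the first, consider periods in which the highest score is near its lower limit. In such periods all the frequencies must be near their upper limits at once. The upper limits therefore add to one, and the frequencies converge. The limit does not have to be found in advance.

For the second, take the worst action that is played infinitely often, and multiply its distance from the highest score by its experience. This product is zero whenever the action is played. In all other late periods it drifts upward at a rate bounded away from zero. Hence there are only finitely many other periods. We never need to locate mixed rest points or prove them unstable, and an action whose expected payoff lies exactly at the threshold in the proposition needs no special treatment.

The closest earlier work is Heller and Sarin's own proof. The approximation (3) below and its monotonicity are theirs, and we derive them again. They go on to write down the system that a limit must solve, and argue informally, for one parameter region, that frequencies move toward its solution. They do not show that switching stops in the second half. That conclusion does not follow from the approximation alone, as Section 4 illustrates. We know of no earlier complete proof.

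Discounted foregone payoffs also appear in Camerer and Ho (1999), and Funai (2014) studies a related model with distorted foregone payoffs. We have not been able to consult the latter, or the later working paper of Heller and Sarin (2001), so our comparison is with the 2000 draft. Esponda, Pouzo and Yamamoto (2021) analyze frequencies of play under misspecified Bayesian learning by means of differential inclusions, which are not needed here. One of our devices is familiar from fictitious play: the new highest score is at least the new score of the old leader. See, for example, Monderer, Samet and Sela (1997).

Section 2 sets out the model and Section 3 contains the proof. Section 4 considers more general payoffs and experimentation.

## 2 The Model

There is a finite set $A$ of actions. In each period $t=0,1,\dots$ the agent chooses $a_t\in A$. A state $\omega_t$ is then drawn from a fixed distribution on a finite set, independently of everything before it. Action $i$ has payoff $\pi^i_t=\pi^i(\omega_t)$ and expected payoff $\bar\pi^i$. As in Heller and Sarin, the expected payoffs are distinct. We write $*$ for the action with the largest one, so $\bar\pi^*$ is their $\bar\pi^{\max}$.

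Each action has a score $s^i_t$ and an amount of experience $N^i_t$. The initial values $s^i_0\in\mathbb R$ and $N^i_0\ge0$ are arbitrary constants. We work throughout in the parameter range of their Proposition 3: experience does not decay (their $\rho=1$), $0<\gamma\le1$, and $\delta\ge0$. The updating rule is

$$
\begin{aligned}
N^i_{t+1}&=N^i_t+1, & N^i_{t+1}s^i_{t+1}&=N^i_ts^i_t+\pi^i_t &&\text{if } a_t=i,\\
N^i_{t+1}&=N^i_t+\gamma, & N^i_{t+1}s^i_{t+1}&=N^i_ts^i_t+\delta\pi^i_t &&\text{if } a_t\ne i.
\end{aligned}\tag{1}
$$

The agent is *myopic*: he chooses an action whose score equals $M_t=\max_i s^i_t$. Ties may be broken in any way that does not anticipate the state.

Let $\alpha^i_t$ be the fraction of periods $0,\dots,t-1$ in which $i$ was played. The vector $\alpha_t$ lies in the simplex $\Delta(A)$. Let $\mathcal F_t$ be the history up to and including the choice of $a_t$, and let $E_t$ denote expectation given $\mathcal F_t$. Thus $E_t\pi^i_t=\bar\pi^i$.

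## 3 Analysis

We use the strong law in the following standard form.

**Lemma 1** *Let $J_t\in\{0,1\}$ be $\mathcal F_t$-measurable, and put $n_t=\sum_{\tau<t}J_\tau$. Let $X_t$ be $\mathcal F_{t+1}$-measurable and uniformly bounded. Almost surely, if $n_t\to\infty$ then $\sum_{\tau<t}J_\tau(X_\tau-E_\tau X_\tau)=o(n_t)$.*

**Proof.** The martingale with increments $J_\tau(X_\tau-E_\tau X_\tau)/(1+n_\tau)$ is bounded in $L^2$, because $\sum_\tau J_\tau/(1+n_\tau)^2\le\sum_{n\ge1}n^{-2}$. It therefore converges almost surely, and Kronecker's lemma gives the claim. ■

Summing (1) gives $N^i_t=N^i_0+t\,[\alpha^i_t+\gamma(1-\alpha^i_t)]$ and

$$
N^i_ts^i_t=N^i_0s^i_0+\sum_{\tau<t:\,a_\tau=i}\pi^i_\tau+\delta\sum_{\tau<t:\,a_\tau\ne i}\pi^i_\tau. \tag{2}
$$

In particular $\gamma t\le N^i_t\le N^i_0+t$, and the scores are uniformly bounded. Applying Lemma 1 to the two sums, we have almost surely

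$$
s^i_t=f^i(\alpha^i_t)+o(1),\qquad\text{where}\quad f^i(x)=\frac{x+\delta(1-x)}{x+\gamma(1-x)}\,\bar\pi^i. \tag{3}
$$

The function $f^i$ runs from $f^i(0)=(\delta/\gamma)\bar\pi^i$ to $f^i(1)=\bar\pi^i$. Its derivative is $(\gamma-\delta)\bar\pi^i/[x+\gamma(1-x)]^2$. So the sign of $(\gamma-\delta)\bar\pi^i$ tells us whether playing $i$ raises or lowers its score.

**Proposition 1** (Heller and Sarin's Proposition 3) *In the model of Section 2, the following hold with probability one.*

*(a) Suppose $\bar\pi^*>0$ and $\delta>\gamma$, or $\bar\pi^*<0$ and $\delta\le\gamma$. Then $\alpha_t\to\alpha$ and $s^i_t\to f^i(\alpha^i)$ for all $i$, where $(\alpha,S)$ is the unique solution in $\Delta(A)\times\mathbb R$ of*

$$
f^i(\alpha^i)\le S\ \text{ for all } i,\qquad f^i(\alpha^i)=S\ \text{ if }\alpha^i>0. \tag{4}
$$

*Every action with $\alpha^i>0$ satisfies $(\delta/\gamma)\bar\pi^i\ge\bar\pi^*$.*

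*(b) Suppose $\bar\pi^*>0$ and $\delta\le\gamma$, or $\bar\pi^*<0$ and $\delta>\gamma$. Then a single action $k$ is played in all but finitely many periods, and $\bar\pi^k\ge(\delta/\gamma)\bar\pi^*$.*

The equation displayed in Heller and Sarin's statement has the denominator $\alpha^i$. This is a misprint: their proof has $\alpha^i+\gamma(1-\alpha^i)$, as we do.

If $\delta=\gamma$, then (3) says that every score converges to the corresponding expected payoff. Eventually only $*$ is played, and all the assertions follow. Two parameter clusters remain. In both we argue along a path outside the null sets of Lemma 1, which we apply only finitely many times.

### 3.1 $(\gamma-\delta)\bar\pi^*<0$

Here playing the best action lowers its score, so $f^*\ge\bar\pi^*$ on $[0,1]$. Any action able to compete with it behaves in the same way:

$$
\text{if } f^i(x)\ge\bar\pi^* \text{ for some } x\in[0,1], \text{ then } f^i \text{ is strictly decreasing.} \tag{5}
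$$

Indeed, $\bar\pi^i$ then has the sign of $\bar\pi^*$. This is automatic when $\bar\pi^*<0$, and follows from $f^i(x)>0$ when $\bar\pi^*>0$.

**Proof of (a).** Put
$$
\alpha^i=\limsup_t\alpha^i_t,\qquad S=\liminf_t M_t .
$$
By (3) applied to $*$, we have $S\ge\bar\pi^*$.

Suppose $\alpha^i>0$, so that $i$ is played infinitely often. If $u$ is the last period before $t$ in which $i$ is played, then $\alpha^i_t\le\alpha^i_u+1/t$. The upper limit $\alpha^i$ is therefore approached along periods in which $i$ is played. In those periods $s^i_u=M_u$, so (3) gives $f^i(\alpha^i)\ge S$. By (5), $f^i$ is strictly decreasing.

Now take a sequence of periods along which $M_t\to S$ and $\alpha_t$ converges, say to $\beta\in\Delta(A)$. Then $\beta^i\le\alpha^i$ and, by (3), $f^i(\beta^i)\le S$ for every $i$. When $\alpha^i>0$ we obtain
$$
f^i(\beta^i)\le S\le f^i(\alpha^i),
$$
which forces $\beta^i=\alpha^i$. When $\alpha^i=0$ the same equality is trivial. Hence $\alpha=\beta$ lies in $\Delta(A)$, and $(\alpha,S)$ solves (4).

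Every limit point of $\alpha_t$ is coordinatewise at most $\alpha$ and has the same sum, so $\alpha_t\to\alpha$. The scores converge by (3). If $\alpha^i>0$, then $(\delta/\gamma)\bar\pi^i=f^i(0)>S\ge\bar\pi^*$.

For uniqueness, any solution of (4) has $S\ge\bar\pi^*$, so (5) applies to every action in its support. Suppose $(\alpha,S)$ and $(\tilde\alpha,\tilde S)$ are solutions with $\alpha\neq\tilde\alpha$. Then $\alpha^i>\tilde\alpha^i$ for some $i$, and $S=f^i(\alpha^i)<f^i(\tilde\alpha^i)\le\tilde S$. By symmetry $\tilde S<S$, a contradiction. ■

Two special cases can be read from (4). A solution concentrated on one action must be concentrated on $*$, since $S\ge\bar\pi^*$. So several actions have positive limiting frequency exactly when $(\delta/\gamma)\bar\pi^i>\bar\pi^*$ for some $i\ne *$. Also, when $\gamma=1$, $\delta=0$ and $\bar\pi^*<0$, the solution has $\alpha^i$ proportional to $1/|\bar\pi^i|$, which is Heller and Sarin's explicit formula.

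### 3.2 $(\gamma-\delta)\bar\pi^*>0$

Here playing the best action raises its score. Call an action *recurrent* if it is played infinitely often. We show that the worst recurrent action loses ground whenever another one is played.

**Proof of (b).** We first check that every recurrent action $i$ satisfies

$$
(\gamma-\delta)\bar\pi^i\ge0,\qquad\text{and hence, by (3),}\qquad s^i_t\le\bar\pi^i+o(1). \tag{6}
$$

This could fail only if $\bar\pi^i<0<\bar\pi^*$. For these two actions, Lemma 1 shows that each sum in (2) either is eventually constant or diverges with the sign of the expected payoff. As $i$ is recurrent, $N^i_ts^i_t\to-\infty$, while $N^*_ts^*_t$ is bounded below. Both amounts of experience are of exact order $t$, so $ts^i_t\to-\infty$ while $ts^*_t$ is bounded below. Then $i$ is eventually never played, a contradiction.

Next, for each fixed action $k$, define
$$
V_t=N^k_t\,(M_t-s^k_t)\ \ge 0 .
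$$
If $a_t=k$, then $V_t=0\le V_{t+1}$, and we put $X_t=0$. If $a_t=j\ne k$, then $M_t=s^j_t$ and $M_{t+1}\ge s^j_{t+1}=s^j_t+(\pi^j_t-s^j_t)/N^j_{t+1}$. By (1),

$$
\begin{aligned}
V_{t+1}-V_t&\ \ge\ N^k_{t+1}s^j_{t+1}-N^k_ts^j_t-\delta\pi^k_t\\
&\ =\ \gamma\pi^j_t-\delta\pi^k_t+\Big(\frac{N^k_{t+1}}{N^j_{t+1}}-\gamma\Big)(\pi^j_t-s^j_t)\ =:\ X_t .
\end{aligned}\tag{7}
$$

The ratio in (7) is $\mathcal F_t$-measurable. By the bounds on experience, it is uniformly bounded and at least $\gamma-o(1)$. In particular $X_t$ is uniformly bounded, and Lemma 1 applies to it with $J_t$ the indicator of $a_t\ne k$. Its conclusion holds almost surely for all $k$ at once, so we may now let $k$ depend on the path.

Let $k$ be the recurrent action with the lowest expected payoff. Suppose that $n_t$, the number of periods before $t$ in which $k$ is not played, tends to infinity. In every sufficiently late such period the action $j=a_t$ is recurrent, so $\bar\pi^j-\bar\pi^k\ge d$, where $d>0$ is the smallest gap between expected payoffs. In these periods

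$$
E_tX_t=\gamma(\bar\pi^j-\bar\pi^k)+(\gamma-\delta)\bar\pi^k+\Big(\frac{N^k_{t+1}}{N^j_{t+1}}-\gamma\Big)(\bar\pi^j-s^j_t)\ \ge\ \gamma d-o(1).
$$

The inequality uses (6): the second term is nonnegative, and both factors of the third are bounded and at least $-o(1)$. Summing the increments of $V$ and using Lemma 1,

$$
V_t\ \ge\sum_{\tau<t:\,a_\tau\ne k}X_\tau\ \ge\ (\gamma d-o(1))\,n_t\ \longrightarrow\ \infty .
$$

But $V_t=0$ in each of the infinitely many periods in which $k$ is played. This contradiction shows that $k$ is played in all but finitely many periods.

Finally, $s^k_t\ge s^*_t$ for all large $t$. By (3), $s^k_t\to\bar\pi^k$ and $s^*_t\ge f^*(0)-o(1)$. Hence $\bar\pi^k\ge(\delta/\gamma)\bar\pi^*$. ■

Every action $k$ with $\bar\pi^k>(\delta/\gamma)\bar\pi^*$ is a possible limit for suitable initial values. To see this, take $N^k_0>0$ and force the agent to play $k$ forever. By (3), $k$ has strictly the highest score in all but finitely many periods. Raising $s^k_0$ raises every $s^k_t$ and changes no other score. Once $s^k_0$ exceeds a finite random threshold, the forced play is therefore the myopic play. So the probability that a myopic agent always plays $k$ tends to one as $s^k_0\to\infty$.

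## 4 Extensions

The proof uses only that payoffs are uniformly bounded and that $E_t\pi^i_t=\bar\pi^i$. Proposition 1 thus holds for every payoff process with these two properties.

Heller and Sarin conjecture that the result also holds for an agent who is asymptotically myopic and experiments at random. The first condition means that, given any history before the choice, the expected value of $M_t-s^{a_t}_t$ is at most $\varepsilon_t$, for fixed positive numbers $\varepsilon_t\to0$. The second means that every action has probability at least $c/t$ in period $t\ge1$, for some $c>0$.

Part (a) does hold under asymptotic myopia. Call period $t$ *good* if $M_t-s^{a_t}_t\le\sqrt{\varepsilon_t}$. By Markov's inequality and Lemma 1, now conditioning just before each choice, all but $o(t)$ of the first $t$ periods are good, almost surely. In Section 3.1, let $u$ be the last good period before $t$ in which $i$ is played. Then $\alpha^i_t\le\alpha^i_u+o(1)$ and $s^i_u=M_u-o(1)$, and the rest of the proof is unchanged. If $\delta=\gamma$, then $*$ is played in every late good period, which again gives (a).

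Part (b) fails, even for frequencies. Following an idea of Fudenberg and Kreps (1993), we use vanishing mistakes to sustain a mixture. Take $\gamma=1$, $\delta=0$, zero initial values, and two actions with sure payoffs $1$ and $2$. Then $s^1_t-s^2_t=3\alpha^1_t-2$ for $t\ge1$. Let the agent randomize with probabilities $(2/3,1/3)$ in period $0$ and whenever $|s^1_t-s^2_t|\le Kt^{-1/3}$. Otherwise let him play the lower-scoring action with probability $1/(3t)$. This rule satisfies both conditions.

For independent choices with probabilities $(2/3,1/3)$, the law of the iterated logarithm gives $\sup_{t\ge1}t^{1/3}|3\alpha^1_t-2|<\infty$ almost surely. For large $K$ there is therefore a positive probability that the agent uses these probabilities forever, and that his frequencies converge to $(2/3,1/3)$. Since (3) still holds in this example, it also explains why the proof of (b) works with the exact increments (7).
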